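# The minimal time-consistent pension criterion under a stochastic Aaron condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a pay-as-you-go (PAYG) scheme with a minimum pension and a buffer fund invested in an incomplete Itô market. The fund must stay above a floor from which the minimum pension can be paid forever, and which need not be replicable. All dates receive comparable weights, so there is no discounting. We assume a stochastic Aaron condition: the surplus of the scheme outgrows the growth-optimal portfolio, with a tail bound and a moment bound. We prove that time-consistent forward utilities of the fund then exist for all time, and that one of them has the smallest marginal values. Up to an additive martingale, it is the only one satisfying a transversality condition, and it is the limit of the finite-horizon problems. Its optimal policy forgets the initial reserve, and converges to a golden rule if the environment is stationary. No Markov or homothetic structure is used. The growth threshold is shown to be sharp for bounded utilities with diffusive growth fluctuations, and for power utilities with constant growth coefficients.

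## Introduction

A PAYG scheme pays today's pensions out of today's contributions. Its classical justification is Aaron's condition that the wage bill grows faster than invested capital [Aar66]. A buffer fund adds a way of spreading demographic and financial shocks over generations. To manage it, the social planner must decide what a unit of reserve is worth. A terminal date makes this value arbitrary, and a discount rate penalizes later generations.

Hillairet, Kaakaï and Mrad [HKM22] proposed to value the fund by a forward dynamic utility [MZ09, EHM18], under a minimum pension and a pathwise floor on the fund. Their analysis leaves three difficulties. First, their smoothness and Inada assumptions force the floor to be itself a buffer fund that receives all contributions and pays the minimum pension. Every payment above the minimum must then come from the initial reserve. Second, their power criterion is defined only up to a random time. Third, nothing singles out one criterion among the consistent ones.

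The aim of this paper is to resolve these difficulties for a scheme that generates a surplus and satisfies a form of Aaron's condition. There are two contributions.

The first is a well-posedness theorem for forward utilities. Under a fairness assumption (F) and a stochastic Aaron condition (A), we construct a consistent utility $U^*$ on $[0,\infty)$ from the pensioners' preferences alone. We prove that **$U-U^*$ is nondecreasing in wealth for every consistent utility $U$**, with no growth or smoothness condition on $U$. The criterion $U^*$ is characterized by a transversality condition. It is also the limit of the backward problems, whatever their terminal utilities within a uniform integrability class. The demographic risk may be unhedgeable, non-Markovian and non-stationary.

Consumption with unhedgeable income and a borrowing constraint is treated on a finite horizon in [MS20]. Long-horizon constructions of forward utilities are known for homothetic preferences in factor models [LZ17]. In [LSZ24], a random endowment is added to a forward utility that is already given. The preprint [BMZ26] studies global viability and transversality for homothetic forward Epstein–Zin preferences. To our knowledge, no comparison with all consistent criteria was available in an incomplete market with a state constraint.

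The second contribution concerns the resulting policy. Under (F) and (A), it is optimal up to a constant for all horizons at once, and it forgets the initial reserve. In a stationary environment it converges to a golden rule. For bounded utilities and diffusive growth fluctuations, the threshold for a stable fund is the growth rate of the growth-optimal portfolio, regardless of risk aversion. If the environment is moreover stationary and ergodic, $U^*$ is logarithmic at large wealth, with an explicit constant. For the power pensioners of [HKM22] and constant growth coefficients, we find the exact threshold for the existence of any consistent criterion. These last three results assume a surplus rate comparable to the wage bill.

Undiscounted golden rules and turnpikes are classical in discrete time [Gal67, Rad73, Evs74, Sch76], and we borrow Gale's idea of counting value losses. Relative values are bounded by coupling in [NS07]. The savings problem with random returns is solved under long-run discounting and Markov shocks in [MST20]. Our converse adapts the marginal utility argument of [CW00], and the stationary plan is built by the monotone scheme of [Loy62].

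Section 1 presents the model, and Section 2 the criterion and the assumptions. Section 3 states the main results and then proves them. Section 4 treats bounded and power utilities.

## 1. The model

We work on a filtered probability space satisfying the usual conditions and carrying an $n$-dimensional Brownian motion $W$. The filtration may be larger than that of $W$. We write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

### 1.1 Pension system and financial market

Population and wages enter through the contribution rate $C_t$, the minimum total pension $P^{min}_t>0$, and a size index $G_t$ such as the wage bill. The first two are progressive and locally integrable. The index is adapted, continuous and positive, with $G_0=1$. The pension paid is $\rho_tP^{min}_t$, and adequacy requires $\rho_t\ge1$.

The market is that of [HKM22]. It has short rate $r$, a subspace $\mathcal R_t\subset\mathbb R^n$ of traded directions, and risk premium $\eta_t\in\mathcal R_t$, with $|r|+|\eta|^2$ locally integrable. The state price densities are
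$$dY^\nu_t=Y^\nu_t\big(-r_t\,dt+(\nu_t-\eta_t)\cdot dW_t\big),\qquad Y^\nu_0=1,\quad \nu_t\in\mathcal R_t^\perp .$$
The growth-optimal portfolio is $1/Y^0$. The size of the economy in units of this portfolio is
$$D_t=G_tY^0_t .$$

### 1.2 Buffer fund

With investment $\pi_t\in\mathcal R_t$, the fund follows
$$dF_t=(r_tF_t+C_t-\rho_tP^{min}_t)\,dt+\pi_t\cdot(dW_t+\eta_t\,dt).$$
Sustainability requires $F_t\ge\mathfrak K_t$. We assume that
$$d\mathfrak K_t=(r_t\mathfrak K_t+C_t-P^{min}_t)\,dt+\delta^{\mathfrak K}_t\cdot(dW_t+\eta_t\,dt)-dA_t,\qquad \delta^{\mathfrak K}_t\in\mathcal R_t,\tag{1.1}$$
where the *surplus* $A$ is adapted, càdlàg and nondecreasing. A fund sitting on the floor can therefore pay the minimum pension forever. The surplus need not be hedgeable. The assumptions of [HKM22, Section 3.2] force $A\equiv0$.

For example, $\mathfrak K=0$ is allowed if $C\ge P^{min}$. If $dG_t=g_tG_t\,dt$ with $g$ random, a debt ceiling $\mathfrak K=-\ell G$ is allowed if $C-P^{min}+\ell(g-r)G\ge0$.

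Introduce the cushion, the pension above the minimum, and the surplus, all in units of $G$:
$$x_t=\frac{F_t-\mathfrak K_t}{G_t},\qquad c_t=\frac{(\rho_t-1)P^{min}_t}{G_t},\qquad da_t=\frac{dA_t}{G_t}.$$
Let $\mathcal M_s$ be the set of integrals $\int_s^\cdot\varphi\cdot dW$ with $\varphi\in\mathcal R$. By Itô's formula, admissible strategies correspond exactly to the following objects.

**Definition 1.1.** Let $\xi\ge0$ be $\mathcal F_s$-measurable. A *plan from* $(s,\xi)$ is a pair $(x,c)$ of nonnegative progressive processes such that, for some $M\in\mathcal M_s$,
$$D_tx_t=D_s\xi+M_t+\int_{(s,t]}D_u\,(da_u-c_u\,du),\qquad t\ge s.\tag{1.2}$$
A *surplus-free plan* satisfies the same equation with $a$ replaced by $0$.

One may average two plans, choose between them on an $\mathcal F_s$-event, or add a surplus-free plan to a plan. One may also switch between two plans at a stopping time where their cushions agree. The difference of two cushions is continuous, so they cannot cross without meeting. A plan on a bounded interval is extended with $c=0$ and $M$ constant.

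## 2. The social planner's criterion

### 2.1 Pensioners' utility and fairness

Let $V(t,\rho)$ be the progressive aggregate utility of the pensioners, and set
$$v_t(c)=V\big(t,1+cG_t/P^{min}_t\big)-V(t,1),\qquad J_{s,t}(c)=\int_s^tv_u(c_u)\,du .$$
We assume that $v_t$ belongs to the space $\mathcal V$ of continuous, strictly increasing, strictly concave functions on $[0,\infty)$ that vanish at $0$. This space carries the topology of locally uniform convergence. For a concave function $f$, write
$$\tilde f(y)=\sup_{z\ge0}\,(f(z)-yz),\qquad \operatorname{gap}_f(z,z')=f\Big(\frac{z+z'}2\Big)-\frac{f(z)+f(z')}2 .$$

**Assumption (F).** The laws of $v_t$, $t\ge0$, are tight in $\mathcal V$. The variables $\sup_{t\le u\le t+1}|\log(D_u/D_t)|$ are tight, and $\bar a:=\sup_t\mathbb E[a_{t+1}-a_t]<\infty$.

The first condition expresses fairness: the weight of a generation neither vanishes nor explodes with time. We will use three consequences of compactness. Uniformly for $f$ in a compact subset of $\mathcal V$ and for bounded $z,z'$:

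- $f(z+\varepsilon)-f(z)$ is bounded away from $0$ for each $\varepsilon>0$;
- $\operatorname{gap}_f(z,z')$ is bounded away from $0$ on $\{|z-z'|\ge\varepsilon\}$;
- $\tilde f(y)\to0$ as $y\to\infty$, because $\tilde f(y)\le f(\varepsilon)$ for $y\ge f(\varepsilon)/\varepsilon$.

### 2.2 Consistency

A *utility at date* $t$ is an $\mathcal F_t$-measurable random function on $[0,\infty)$ that is continuous, nondecreasing and concave, and whose value at $0$ is integrable.

**Definition 2.1.** A family of utilities $U(t,\cdot)$ is *consistent* on a time interval if the following holds for every date $s$ in it and every $\mathcal F_s$-measurable $\xi\ge0$. Each plan from $(s,\xi)$ satisfies
$$\operatorname{def}_t(x,c):=U(s,\xi)-\mathbb E_s\big[J_{s,t}(c)+U(t,x_t)\big]\ge0$$
for all later $t$ in the interval, and some plan, called *optimal*, gives equality for all these $t$. Unless stated otherwise, the interval is $[0,\infty)$.

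This is the martingale principle of [HKM22], written for the cushion and from every initial date, as in [Žit09]. We require neither smoothness, nor Inada conditions, nor a sign. The *value of the reserve* is
$$\bar U(t,z)=U(t,z)-U(t,0).$$

An optimal plan restarted at a later date is still optimal. If $(x,c)$ is optimal from $(s,\xi)$ and $(\check x,\check c)$ is surplus-free from $(s,h)$, then testing their sum gives
$$\mathbb E_s\big[J_{s,t}(c+\check c)-J_{s,t}(c)\big]\le U(s,\xi+h)-U(s,\xi).\tag{2.1}$$
In particular, a utility consistent on $[0,\infty)$ is strictly increasing. Testing the average of two plans from $(s,\xi)$ and $(s,\xi')$ gives
$$\mathbb E_s\Big[\int_s^t\operatorname{gap}_{v_u}(c_u,c'_u)\,du+\operatorname{gap}_{U(t)}(x_t,x'_t)\Big]\le\operatorname{gap}_{U(s)}(\xi,\xi')+\frac{\operatorname{def}_t(x,c)+\operatorname{def}_t(x',c')}2.\tag{2.2}$$

### 2.3 The stochastic Aaron condition

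Let $B_{s,t}=\int_{(s,t]}(D_u/D_s)\,da_u$ be the surplus discounted by the growth-optimal portfolio.

**Assumption (A).** There are $\mu>0$, $p>1$, a state price density $Y^\nu$ and a nonincreasing function $\Phi$ with $\int_0^\infty\Phi(h)^{1-1/p}dh<\infty$, such that the process
$$q_t=\inf_{u\le t}\;e^{-\mu(t-u)}\,\frac{G_tY^\nu_t}{G_uY^\nu_u}\in(0,1]$$
satisfies
$$\mathbb P(q_t<e^{-h})+\mathbb P(B_{t,t+h}<e^{\mu h})\le\Phi(h)\qquad\text{for all }t,h,\tag{2.3}$$
$$K_y:=\sup_t\|\tilde v_t(yq_t)\|_{L^p}<\infty\qquad\text{for all }y>0.\tag{2.4}$$

Condition (2.3) says that the scheme and its surplus outgrow the growth-optimal portfolio, although long unfavourable spells may occur. Condition (2.4) is automatic for uniformly bounded utilities. Both are verified in Section 4.

### 2.4 Backward problems

Let $\Xi_t(k)$ be the set of $\mathcal F_t$-measurable $\xi\ge0$ with $\mathbb E[q_t\xi]\le k$. By (2.3), these variables are tight, uniformly in $t$. A plan has *size* $k$ if it starts from some $(s,\xi)$ with $\xi\in\Xi_s(k)$.

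A family of utilities $f_i$ at dates $t_i$ is *moderate* if, for each $k$, the set of all $f_i(\xi)$ with $\xi\in\Xi_{t_i}(k)$ is uniformly integrable. Examples are $f_T=0$ and $f_T=v_T$. For a moderate utility $f$ at date $t$, define
$$\mathcal T_{s,t}f(\xi)=\operatorname*{ess\,sup}_{\text{plans from }(s,\xi)}\mathbb E_s\big[J_{s,t}(c)+f(x_t)\big].\tag{2.5}$$

## 3. The minimal criterion and its optimal policy

### 3.1 Main results

The four theorems are stated together, and their proofs occupy the rest of the section.

**Theorem 3.1 (Minimal criterion).** Under (F) and (A), there is a consistent, strictly concave utility $U^*$ with the following properties.

(i) For every consistent $U$ and every $t$, the function $U(t,\cdot)-U^*(t,\cdot)$ is a.s. nondecreasing.

(ii) A consistent $U$ equals $U^*$ plus a martingale not depending on wealth if and only if it satisfies the following transversality condition. For every $s$ and every constant $z\ge0$, some optimal plan from $(s,z)$ makes $(\bar U(t,x_t))_{t\ge s}$ uniformly integrable.

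(iii) Let $(f_T)$ be any moderate family of terminal utilities, and let $U_T(s,\cdot)=\mathcal T_{s,T}f_T$. Then $\bar U_T(s,z)\to\bar U^*(s,z)$ in $L^1$ as $T\to\infty$, for all $s$ and $z$.

By (i), the planner's initial preferences cannot be chosen freely. An initial utility whose marginal value falls somewhere below that of $U^*(0,\cdot)$ has no consistent continuation for all time.

**Theorem 3.2 (Optimal policy).** Under (F) and (A), $U^*$ has a unique optimal plan from each $(s,\xi)$. Moreover:

(i) From a constant initial cushion, the maximizers $(x^T,c^T)$ of the problems in Theorem 3.1(iii) converge to this plan. The cushions converge in probability at each date, and the pensions converge locally in $dt\otimes d\mathbb P$-measure.

(ii) Any two optimal plans of finite size satisfy $x_t-x'_t\to0$ and $\int_t^{t+1}(1\wedge|c_u-c'_u|)\,du\to0$ in probability as $t\to\infty$.

(iii) Let $(x^*,c^*)$ be optimal from $(0,z)$, with $z\ge0$ constant. Then $(x^*_t)$ is tight, and
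$$\sup_T\ \sup_{\text{plans from }(0,z)}\mathbb E\big[J_{0,T}(c)-J_{0,T}(c^*)\big]<\infty,\qquad\liminf_{T\to\infty}\frac{\mathbb EJ_{0,T}(c^*)}T>0 .$$

Call the environment *stationary* if it is defined for $t\in\mathbb R$ and there is a measurable, measure-preserving flow $(\Theta_h)$ that shifts by $h$ the filtration, the processes $v$ and $\mathcal R$, and the increments of $W$, $\log D$ and $a$. Assumptions (F) and (A) are then read on $\mathbb R$, with the infimum in $q$ taken over the whole past. A *stationary plan* is a pair on $\mathbb R$ that is a plan from every date and satisfies $(x,c)_{\cdot+h}=(x,c)\circ\Theta_h$ up to null sets.

**Theorem 3.3 (Golden rule).** Assume (F), (A) and stationarity. Then $\bar U^*(t,\cdot)=\bar U^*(0,\cdot)\circ\Theta_t$, and there is a stationary optimal plan $(\hat x,\hat c)$. Its pension is the unique maximizer of $\mathbb EJ_{0,1}(c)$ among stationary plans. Every optimal plan of finite size converges to it in the sense of Theorem 3.2(ii).

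**Theorem 3.4 (Converse).** Assume only (F). Let $(x,c)$ be optimal from $(0,z)$, with $z>0$, for any consistent utility. Then for every $K$,
$$\lim_{\delta\downarrow0}\ \sup_t\ \mathbb P(x_t\le K,\ D_t\le\delta)=0 .$$
In particular, $(x_t)$ can be tight only if $(1/D_t)$ is tight.

**Remark 3.5.** A selection principle is needed even in simple cases. If $D_t=e^{t}$, $a_t=t$ and $v_t(c)=1-e^{-c}$, then $U(t,z)=e^t(z-1)$ is consistent, and it is optimal for $U$ to pay only the minimum pension forever. Also, the nonnegativity imposed in [HKM22] has to be dropped. A nonnegative consistent $U$ would bound $\mathbb EJ_{0,\infty}(c)$ for all plans from $(0,0)$, contradicting Theorem 3.2(iii).

Assumptions (F) and (A) are in force in Sections 3.2–3.6.

### 3.2 Finite-horizon problems

**Lemma 3.6.** Let $(x,c)$ be nonnegative and satisfy (1.2), with $a$ replaced by any adapted nondecreasing càdlàg process $a'$. For every bounded stopping time $\tau\ge s$,
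$$\mathbb E_s\Big[e^{\mu\tau}q_\tau x_\tau+\int_s^\tau e^{\mu u}q_uc_u\,du\Big]\le e^{\mu s}q_s\xi+\mathbb E_s\int_{(s,\tau]}e^{\mu u}\,da'_u.\tag{3.1}$$

*Proof.* We have $e^{\mu t}q_t=D_t\,\mathcal E(\int\nu\cdot dW)_t\,I_t$, where $I$ is continuous and nonincreasing. The stochastic exponential is orthogonal to $M$. By the product rule,
$$d(e^{\mu t}q_tx_t)\le e^{\mu t}q_t\,(da'_t-c_t\,dt)+d(\text{local martingale}).$$
Localize, then use Fatou's lemma and $q\le1$. ∎

Put $k'=k+\bar a/(1-e^{-\mu})$. A plan of size $k$ therefore satisfies
$$x_t\in\Xi_t(k'),\qquad\mathbb E\int_t^{t+1}q_uc_u\,du\le k'+e^\mu\bar a\tag{3.2}$$
at all later dates. For every $y>0$ we have $0\le v_u(c_u)\le\tilde v_u(yq_u)+yq_uc_u$. Hence, on $\Omega\times[t,t+1]$, the functions $c$ are tight and the functions $v(c)$ are uniformly integrable. Both properties are uniform over $t$ and over plans of size $k$.

We will use the following compactness theorem [DS99, Theorem D]. It also follows from [FK97, Lemma 5.2] and the optional decomposition theorem [Kra96].

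*If $M^j\in\mathcal M_s$ are bounded below by one constant, then some forward convex combinations converge a.s. at all rational dates. The right limits of the limit along the rationals form a process $\check M$, and $M-\check M$ is nonnegative and nondecreasing for some $M\in\mathcal M_s$.*

**Lemma 3.7.** The supremum in (2.5) is attained, and it is the value at $\xi$ of a moderate utility at date $s$. Moreover $\mathcal T_{s,u}\mathcal T_{u,t}=\mathcal T_{s,t}$, and $(\mathcal T_{s,t}f)_{s\le t}$ is consistent on $[0,t]$.

*Proof.* Take plans $(x^j,c^j)$ from $(s,\xi^j)$, with $\xi^j\le k$ and $\xi^j\to\xi$ a.s. We claim that some plan from $(s,\xi)$ has expected payoff at least the lower limit of theirs. By concavity we may pass to forward convex combinations. By Komlós' lemma and (3.2), we may then assume that $c^j\to c$ a.e. on $\Omega\times[s,t]$.

Let $\tau_m=t\wedge\inf\{u\ge s:D_s(k+B_{s,u})\ge m\}$. Almost surely, $\tau_m=t$ for large $m$. By continuity, $M^j\ge-m$ on $[s,\tau_m]$. Apply the compactness theorem to the stopped processes for each $m$, with a diagonal choice of convex combinations. This gives $M^{(m)}\in\mathcal M_s$.

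On $[s,\tau_m)$, the continuous local martingale $M^{(m+1)}-M^{(m)}$ has finite variation, so it vanishes. Thus the $M^{(m)}$ paste into one $M\in\mathcal M_s$. Define $x$ from $(\xi,M,c)$ by (1.2). Fatou's lemma and right-continuity give $x\ge0$ on $[s,t]$ and $x_t\ge\limsup_jx^j_t$. Uniform integrability proves the claim.

For bounded $\xi$, the claim gives a maximizer of the expected payoff. It also maximizes the conditional payoff, since plans can be pasted along $\mathcal F_s$-events. The same pasting handles unbounded $\xi$.

The value is concave and nondecreasing in $\xi$. It is continuous at $0$ by the claim with $\xi^j=1/j$. Its values at the rationals thus extend to a utility, which represents the value at every $\xi$ by approximation from above and below with rational-valued variables. This utility is moderate by (3.2) and uniform integrability.

In the semigroup identity, one inequality follows by conditioning at $u$ and the other by concatenating maximizers. Consistency follows. ∎

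### 3.3 The value of a reserve

The next lemma tracks the share of a fund that is owed to its initial reserve. The remaining share is a plan started from the floor.

**Lemma 3.8.** To each plan $(x,c)$ from $(s,\xi)$ one can attach an adapted nonincreasing process $\gamma\in[0,1]$ such that $(\gamma x,\gamma c)$ is surplus-free from $(s,\xi)$ and $((1-\gamma)x,(1-\gamma)c)$ is a plan from $(s,0)$. Put
$$H_s=\mathbb E_s\int_s^\infty\gamma_uv_u(c_u)\,du .$$
The following hold uniformly over $s$ and over plans of size $k$.

(a) $\gamma_{s+h}\to0$ in probability as $h\to\infty$, and the variables $H_s$ are uniformly integrable.

(b) For each $\varepsilon>0$ there is $\delta>0$ such that $\mathbb E[(1-\xi'/\xi)H_s]\le\varepsilon$ whenever $0\le\xi'\le\xi$ and $\mathbb P(\xi-\xi'>\delta)\le\delta$. Here $0/0=1$.

If the plan is optimal for a utility $U$ that is consistent on $[s,T]$, then
$$\bar U(s,\xi)\le H_s+\mathbb E_s\big[\gamma_T\bar U(T,x_T)\big].\tag{3.3}$$

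*Proof.* Let $\zeta=\inf\{t>s:x_{t-}=0\}$, with $\zeta=s$ on $\{\xi=0\}$. The cushion has only upward jumps, equal to those of $a$. It is therefore bounded away from $0$ on compact subsets of $[s,\zeta)$. On this interval, solve
$$d\gamma_t=-\gamma_{t-}\,da_t/x_t,\qquad\gamma_s=1,$$
and set $\gamma=0$ from $\zeta$ on. The product rule gives $d(D\gamma x)=\gamma_-\,dM-D\gamma c\,dt$. This identity extends past $\zeta$ because $x_{\zeta-}=0$. The two assertions about plans follow.

Let $\Lambda=\sup_{t\ge s}D_t\gamma_tx_t/D_s$. Before $\zeta$, we have $d(1/\gamma_t)=da_t/(\gamma_tx_t)\ge dB_{s,t}/\Lambda$. Together with the maximal inequality for nonnegative supermartingales, this gives
$$\gamma_tB_{s,t}\le\Lambda,\qquad\mathbb P(\Lambda>l\mid\mathcal F_s)\le\xi/l.\tag{3.4}$$
Hence $\gamma_{s+h}\le e^{-\mu h/4}$, unless $B_{s,s+h}<e^{\mu h}$, or $q_s<e^{-\mu h/4}$, or $q_s\Lambda>e^{\mu h/2}$. With $p'=p/(p-1)$, we obtain
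$$\|\gamma_{s+h}\|_{L^{p'}}\le\psi(h):=e^{-\mu h/4}+\big(\Phi(h)+\Phi(\mu h/4)+ke^{-\mu h/2}\big)^{1/p'} .$$
The function $\psi$ is nonincreasing and integrable.

Let $K^1_y=\sup_t\mathbb E\tilde v_t(yq_t)$. Tightness of $v_t$ and $1/q_t$, together with (2.4), shows that $K^1_y\to0$ as $y\to\infty$. Now use $\gamma v(c)\le\gamma\tilde v(yq)+yq\gamma c$, Hölder's inequality, and (3.1) for the surplus-free part. For $\Gamma\in\mathcal F_s$,
$$\mathbb E[1_\Gamma H_s]\le\int_0^\infty\min\big\{K^1_y,\ K_y\mathbb P(\Gamma)^{1/p'},\ K_y\psi(h)\big\}\,dh+y\,\mathbb E[1_\Gamma q_s\xi].$$
Taking $y$ small, and then $\mathbb P(\Gamma)$ small, proves (a). Taking $y$ large, so that $K_y\le K_1$, shows that $\mathbb E[H_s;\xi\le\sqrt\delta]\to0$ uniformly as $\delta\to0$. Part (b) then follows from
$$1-\xi'/\xi\le\sqrt\delta+1_{\{\xi\le\sqrt\delta\}}+1_{\{\xi-\xi'>\delta\}} .$$

Finally, test the plan from $(s,0)$ and use concavity:
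$$U(s,0)\ge\mathbb E_s\Big[\int_s^T(1-\gamma_u)v_u(c_u)\,du+U(T,0)+(1-\gamma_T)\bar U(T,x_T)\Big].$$
Subtracting this from the optimality equality gives (3.3). ∎

We write $\gamma^t$ and $H_t$ for the objects attached to the plan restarted at $t$.

### 3.4 A comparison principle

Under the Aaron condition, a difference between two funds decays unless it is fed by a difference between their pensions. Keeping two funds apart therefore costs welfare.

**Lemma 3.9.** For all $k,\delta>0$ there are $L\in\mathbb N$ and $\kappa>0$ with the following property. Let $(x,c)$ and $(x',c')$ be plans of size $k$ from a date $t$, with $x'\le x$ and
$$\mathbb P(x_{t+L}-x'_{t+L}>\delta)>\delta .$$
Then some plan $(x'',c'')$, whose cushion equals $(x+x')/2$ at $t$ and at $t+L+1$, satisfies
$$\mathbb EJ_{t,t+L+1}(c'')\ge\tfrac12\mathbb E\big[J_{t,t+L+1}(c)+J_{t,t+L+1}(c')\big]+\kappa .$$

*Proof.* Choose $m>0$ with $\sup_u\mathbb P(q_u<m)\le\delta/4$. Put $\varepsilon=m\delta^2/4$ and choose $L$ with $ke^{-\mu L}\le\varepsilon$. If no $\kappa$ works, there is a sequence of dates and pairs of plans whose best improvement tends to $0$. All limits below are along this sequence. Write $\bar c=(c+c')/2$.

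*Step 1: moderate pensions.* The average plan is itself a candidate, so $\mathbb E\int_t^{t+L}\operatorname{gap}_{v_u}(c_u,c'_u)\,du\to0$. By tightness, $c-c'\to0$ in measure on $\Omega\times[t,t+L]$. Hence, if levels $K\to\infty$ slowly enough,
$$\mathbb E\int_t^{t+L}|c_u-c'_u|\,1_{\{\bar c_u\le K\}}\,du\to0 .$$

*Step 2: large pensions.* In the average plan, cancel the payments on $\{\bar c>K\}$ during $[t,t+L]$, keeping $M$ unchanged. This saves
$$\Sigma=\int_t^{t+L}D_u\bar c_u1_{\{\bar c_u>K\}}\,du .$$
Add $\Sigma/D_u$ to the pension during $[t+L,t+L+1]$. The final cushion is unchanged.

The expected utility lost tends to $0$ by uniform integrability. Since the improvement tends to $0$, so does the expected utility gained,
$$\mathbb E\int_{t+L}^{t+L+1}\big[v_u(\bar c_u+\Sigma/D_u)-v_u(\bar c_u)\big]du .$$
By tightness, $\Sigma/D_u\to0$ in measure on this last interval. The oscillation of $\log D$ over $[t,t+L+1]$ is tight by (F), so $\int_t^{t+L}\bar c_u1_{\{\bar c_u>K\}}du\to0$ in probability. Combined with Step 1, this gives $\int_t^{t+L}|c_u-c'_u|\,du\to0$ in probability.

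*Step 3: decay.* The nonnegative process $x-x'$ satisfies (1.2) with surplus rate $(c'-c)^+$ and pension $(c-c')^+$. Let $\tau$ be the time at which $\int_t^\cdot|c-c'|\,du$ reaches $\varepsilon$. By (3.1) at $\tau\wedge(t+L)$,
$$\mathbb E\big[q_{t+L}(x_{t+L}-x'_{t+L});\ \tau>t+L\big]\le2\varepsilon .$$
Therefore $\mathbb P(x_{t+L}-x'_{t+L}>\delta)\le\delta/4+\delta/2+o(1)$, a contradiction. ∎

**Corollary 3.10.** Let $(x,c)$ have size $k$ and be optimal from date $s$ for a utility $U$ that is consistent on $[s,S]$. Let $(x',c')$ be a plan from date $s$ with $x'\le x$ and $\mathbb E[J_{s,S}(c)-J_{s,S}(c')]\le\beta$. Take $(L,\kappa)$ from Lemma 3.9 for $(k',\delta)$. If $\mathbb P(x_t-x'_t>\delta)>\delta$ at $N$ dates of $[s+L,S-1]$ that are at least $L+1$ apart, then
$$N\kappa\le\mathbb E\bar U(S,x_S)+\beta/2 .$$

*Proof.* Improve the average plan on the $N$ corresponding intervals. The resulting plan has $\mathbb EJ_{s,S}(c'')\ge\mathbb EJ_{s,S}(c)-\beta/2+N\kappa$. It starts below $x_s$, so consistency gives $\mathbb EJ_{s,S}(c'')\le\mathbb EJ_{s,S}(c)+\mathbb E\bar U(S,x_S)$. ∎

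The next result is the key step. It places a growth condition on only one of the two utilities.

**Proposition 3.11.** For constants $0\le z'\le z$ and $\varepsilon>0$, there is $h<\infty$ with the following property. Let $T\ge s+h$. Let $U$ be consistent on $[s,T]$ and $U'$ be consistent on $[s,s+h]$. Let $(x,c)$ be $U$-optimal from $(s,z)$, and suppose that
$$\omega:=\sup_{s\le t\le s+h}\mathbb E\big[\gamma^t_T\,\bar U(T,x_T)\big]\le1 .$$
Then $\Delta=U(s,z)-U(s,z')$ and $\Delta'=U'(s,z)-U'(s,z')$ satisfy
$$\mathbb E(\Delta-\Delta')^+\le\varepsilon+\omega .$$

*Proof.* Put $k=z$. By (3.3), $\mathbb E\bar U(t,x_t)\le\beta$ for $t\in[s,s+h]$, where $\beta$ depends only on $k$. Take $\delta$ from Lemma 3.8(b) for $(k',\varepsilon)$, and $(L,\kappa)$ from Lemma 3.9 for $(k',\delta)$. Choose an integer $N>2\beta/\kappa$ and set $h=N(L+1)$.

Let $(x^\circ,c^\circ)$ be $U'$-optimal from $(s,z')$, and let $\tau$ be the first time it meets $x$. On $\Gamma=\{\Delta>\Delta'\}\in\mathcal F_s$, let $(x',c')$ follow $x^\circ$ until $\tau$ and $x$ afterwards. Off $\Gamma$, let $(x',c')=(x,c)$. Then $x'\le x$.

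Consider also the opposite switch, which follows $x$ until $\tau$ and $x^\circ$ afterwards. It starts from $z$ and stays above $x^\circ$. On $\Gamma$, its running utility minus that of $c^\circ$ equals $J_{s,t}(c)-J_{s,t}(c')$. Consistency of $U'$ therefore gives
$$\mathbb E_s\big[J_{s,t}(c)-J_{s,t}(c')\big]\le1_\Gamma\Delta'\le\bar U(s,z),\qquad s\le t\le s+h.\tag{3.5}$$

Apply Corollary 3.10 with $S=s+h$ to the dates $s+i(L+1)-1$, $1\le i\le N$. At one of these dates $t$ we must have $\mathbb P(x_t-x'_t>\delta)\le\delta$. Consistency of $U$, (3.5) and concavity give
$$1_\Gamma(\Delta-\Delta')\le\mathbb E_s\big[U(t,x_t)-U(t,x'_t)\big]\le\mathbb E_s\big[(1-x'_t/x_t)\,\bar U(t,x_t)\big].$$
By (3.3) at date $t$ and Lemma 3.8(b), the expectation of the last term is at most $\varepsilon+\omega$. ∎

### 3.5 Proof of Theorem 3.1

*Convergence.* Let $(f_T)$ and $U_T$ be as in (iii). Over all $T$ and all plans of size $k$, the variables $f_T(x_T)-f_T(0)$ are uniformly integrable. By (3.3), the family $(\bar U_T(s,\cdot))_{s\le T}$ is moderate. By Lemma 3.8(a), the last term of (3.3) tends to $0$ in $L^1$ as $T-s\to\infty$, uniformly over these plans.

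Proposition 3.11, applied in both directions with $z'=0$, shows that $\bar U_T(s,z)$ is Cauchy in $L^1$. Applied to two different families, it shows that the limit does not depend on $(f_T)$.

The limit is concave and nondecreasing on the rationals, and it is continuous at $0$ by Lemma 3.8(b). It thus defines a utility $\bar U^*(s,\cdot)$. By monotonicity, the convergence is locally uniform in $z$, in probability. Tightness and uniform integrability then show that $(\bar U^*(s,\cdot))_{s\ge0}$ is moderate and that
$$\sup_{\xi\in\Xi_s(k)}\mathbb E\big|\bar U_T(s,\xi)-\bar U^*(s,\xi)\big|\to0.\tag{3.6}$$

*Consistency.* By (3.2) and (3.6), we may pass to the limit in the semigroup identity. This gives
$$\mathcal T_{s,t}\bar U^*(t,\cdot)=\bar U^*(s,\cdot)+m(s,t),$$
where $m(s,t)$ is the value of the left side at $0$. It is integrable and $\mathcal F_s$-measurable, and $m(s,t')=m(s,t)+\mathbb E_sm(t,t')$ for $s\le t\le t'$. For integers $j\ge0$ and $t\in[j,j+1]$, set
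$$U^*(t,z)=\bar U^*(t,z)+m(t,j+1)-\sum_{i=0}^jm(i,i+1).$$
The definitions agree at the integers. The identity $\mathcal T_{s,t}U^*(t,\cdot)=U^*(s,\cdot)$ holds within each $[j,j+1]$, and hence for all $s\le t$. Concatenating maximizers over successive unit intervals gives optimal plans. So $U^*$ is consistent, and (iii) is proved.

*Minimality and uniqueness.* Since $\bar U^*$ is moderate, $U^*$ satisfies the transversality condition. For any $U$ satisfying this condition, $\omega\to0$ as $T\to\infty$ in Proposition 3.11. Its increments are therefore no larger than those of any consistent $U'$. Taking $U=U^*$ proves (i).

If a second utility $U$ also satisfies the condition, the comparison holds in both directions, so $\bar U=\bar U^*$. Then $U(t,0)-U^*(t,0)$ is a martingale, because both utilities are preserved by $\mathcal T_{s,t}$. The converse in (ii) is immediate.

Letting $T\to\infty$ in (3.3), we also obtain
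$$\bar U^*(t,x_t)\le H_t\quad\text{along every optimal plan of finite size.}\tag{3.7}$$

*Strict concavity.* Suppose that $\Gamma=\{\operatorname{gap}_{U^*(s)}(z,z')=0\}$ has positive probability for some rationals $z'<z$. By (2.2), optimal plans $x$ and $x^\circ$ from $z$ and $z'$ pay the same pension on $\Gamma$. Build $x'$ from them and from $\Gamma$ as in Proposition 3.11. Then $c'=c$, so Corollary 3.10 gives $x_t-x'_t\to0$ in probability. By (3.7) and Lemma 3.8(b),
$$\mathbb E\big[1_\Gamma\big(U^*(s,z)-U^*(s,z')\big)\big]\le\mathbb E\big[(1-x'_t/x_t)H_t\big]\to0 .$$
This contradicts strict monotonicity. ∎

### 3.6 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Uniqueness follows from (2.2) and the strict concavity of $v$ and $U^*$.

(i) On $[s,t]$, the plan $(x^T,c^T)$ maximizes $\mathbb E_s[J_{s,t}(c)+\bar U_T(t,x_t)]$. By (3.6), its defect $\operatorname{def}_t$ for $U^*$ tends to $0$ in $L^1$. Conclude by (2.2), tightness and strict concavity.

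(ii) Restart both plans at a common date $s$. After exchanging them on an $\mathcal F_s$-event, we may assume $x'_s\le x_s$. Swapping the plans at their meeting time preserves the sum of their payoffs, so both swapped plans are optimal. By uniqueness, the plans coincide after meeting. Thus optimal plans stay ordered: $x'\le x$.

Optimality now gives $\mathbb E[J_{s,S}(c)-J_{s,S}(c')]\le\mathbb E\bar U^*(s,x_s)$ for all $S$. By Corollary 3.10, $x_t-x'_t\to0$ in probability. By (2.2), $\mathbb E\int_s^\infty\operatorname{gap}_{v_u}(c_u,c'_u)\,du<\infty$. Together with tightness, this gives the convergence of the pensions.

(iii) Tightness follows from (3.2). By consistency, the supremum is at most $\sup_T\mathbb E\bar U^*(T,x^*_T)$, which is finite.

It remains to find one plan whose expected welfare grows linearly. Fix $h$ with $\Phi(h)\le1/2$. On successive intervals $[t,t+h+1]$, save until $t+h$ and then pay $c_u=B_{t,t+h}D_t/D_u$. By (2.3) and (F), each interval contributes at least a fixed positive expected utility. ∎

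*Proof of Theorem 3.3.* The construction applies on every half-line, with the same constants. The flow maps plans to plans. Theorem 3.1(iii) with $f_T=0$ thus gives the stationarity of $\bar U^*$. By uniqueness, the flow maps optimal plans to optimal plans.

Let $(x^s,c^s)$ be optimal from $(s,0)$. Since optimal plans stay ordered, $x^s_t$ increases as $s\to-\infty$. By (3.2), its limit $\hat x_t$ satisfies $\sup_t\mathbb E[q_t\hat x_t]<\infty$.

Fix $t_0$, and let $(x,c)$ be optimal from $(t_0,\hat x_{t_0})$. Apply (2.2) at $t_0$ to this plan and to $(x^s,c^s)$. The right side tends to $0$ as $s\to-\infty$. Hence $x_t=\hat x_t$ for $t\ge t_0$, and $c^s\to c$ locally in measure. As $t_0$ is arbitrary, the limits form an optimal plan $(\hat x,\hat c)$ on $\mathbb R$. It is stationary because the flow shifts the family $(x^s,c^s)$. Theorem 3.2(ii) gives the convergence.

Now let $(x,c)$ be any stationary plan. Apply (3.1) between $s$ and $0$ on the event $\{x_s\le e^{-\mu s}\}$, whose probability tends to $1$ as $s\to-\infty$. This gives $\mathbb E[q_0x_0]<\infty$. For every positive integer $j$, consistency yields
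$$j\,\mathbb E\big[J_{0,1}(c)-J_{0,1}(\hat c)\big]\le\mathbb E\bar U^*(0,x_0)+\mathbb E\bar U^*(j,\hat x_j).$$
The right side is bounded in $j$, so $\hat c$ is a maximizer. Averaging two maximizers proves uniqueness. ∎

### 3.7 Proof of Theorem 3.4

Apply (2.1) with $\check c=h1_{[t,t+1]}/D$, divide by $h$, and let $h\downarrow0$. With right derivatives,
$$\mathbb E_0\int_t^{t+1}\frac{v'_u(c_u)}{D_u}\,du\le\partial_zU(0,z)<\infty .$$
These integrals are therefore tight in $t$.

Restart the plan at $t$, and let $\tau$ be the first time $B_{t,\cdot}$ reaches a level $l$. On $\{x_t\le K\}$, the local martingale $M/D_t$ stopped at $\tau$ is bounded below by $-(K+l)$. Hence $\mathbb E_t\int_t^{\tau\wedge(t+1)}(D_u/D_t)c_u\,du\le K+l$ on this event. By (F), the variables $B_{t,t+1}$ are tight, and so are the variables $1_{\{x_t\le K\}}\int_t^{t+1}c_u\,du$.

Given $\varepsilon>0$, there are thus a constant $m$ and a compact set $\mathcal K\subset\mathcal V$ such that the following holds for every $t$. On $\{x_t\le K\}$, outside an event of probability $\varepsilon$,
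$$\int_t^{t+1}\frac{v'_u(c_u)}{D_u}\,du\le m,\qquad\int_t^{t+1}c_u\,du\le m,\qquad\sup_{[t,t+1]}D\le mD_t,$$
and $v_u\in\mathcal K$ on at least three quarters of $[t,t+1]$. On at least half of that interval we then have
$$v'_u(c_u)\ge\kappa:=\min_{f\in\mathcal K}\big(f(4m+1)-f(4m)\big)>0 .$$
This forces $D_t\ge\kappa/(2m^2)$. ∎

## 4. Application to bounded and power utilities

Throughout this section, $da_t=\dot a_t\,dt$, where $\dot a$ is progressive and lies between two positive constants. It may be entirely unhedgeable.

### 4.1 Bounded utilities

Assume that the $v_t$ have tight laws in $\mathcal V$ and are bounded by one constant. This covers $V(t,\rho)=Z_t\rho^{1-\theta}/(1-\theta)$ with any risk aversion $\theta>1$, when $Z$ and $G/P^{min}$ lie between positive constants. Assume also that, for some $\alpha\in\mathbb R$ and $m>2$,
$$\sup_t\Big\|\sup_{0\le u\le h}\big|\log(D_{t+u}/D_t)-\alpha u\big|\Big\|_{L^m}\le\text{const}\cdot\sqrt h,\qquad h\ge1.\tag{4.1}$$
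Thus $\alpha$ is the growth rate of $G$ minus that of the growth-optimal portfolio. If $r$, $\eta$ and the drift $g$ of $\log G$ are constant, then $\alpha=g-r-|\eta|^2/2$.

**Theorem 4.1.** Under these assumptions:

(i) If $\alpha>0$, then (F) and (A) hold, so Theorems 3.1 and 3.2 apply.

(ii) Let $x$ be an optimal cushion from $(0,z)$, with $z>0$, for any consistent utility. If $\alpha<0$, then $x_t\to\infty$ in probability. If $\alpha=0$ and $t^{-1/2}\log D_t$ converges in law to a nondegenerate Gaussian variable, then $(x_t)$ is not tight.

*Proof.* Assumption (F) is clear, and (ii) follows from Theorem 3.4. Let $\alpha>0$. For $0<\alpha'<\alpha$, bound $B_{t,t+h}$ below by the integral over its last unit interval. Markov's inequality gives
$$\sup_t\mathbb P(B_{t,t+h}<e^{\alpha'h})=O(h^{-m/2}).\tag{4.2}$$
Take $\nu=0$, $\mu=\alpha/2$ and $\delta=\min(1,\alpha/4)$. Suppose that, for every $i\ge0$, the oscillation of $\log D_u-\alpha u$ over the dates in $[t-2^ih,t]$ is at most $\delta2^ih$. Then $q_t\ge e^{-h}$. By (4.1) and a union bound, this supposition fails with probability $O(h^{-m/2})$.

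So (2.3) holds with $\Phi(h)=O(h^{-m/2})$. Choose $p$ with $(1-1/p)m>2$. Condition (2.4) holds by boundedness. ∎

The next result shows that the planner does not inherit the pensioners' power law at large wealth.

**Theorem 4.2.** Assume in addition that $\alpha>0$ and that the environment is stationary and ergodic. Let $\bar v=\mathbb Ev_0(\infty)$, and let $\lambda=\mathbb EJ_{0,1}(\hat c)<\bar v$ be the golden-rule welfare. Then
$$\frac{\bar U^*(0,z)}{\log z}\longrightarrow\frac{\bar v-\lambda}{\alpha}\qquad\text{in }L^1\text{ as }z\to\infty .$$

*Proof.* For every plan from $(0,z)$,
$$\bar U^*(0,z)-\bar U^*(0,\hat x_0)\ge\mathbb E_0\big[J_{0,T}(c)-J_{0,T}(\hat c)+\bar U^*(T,x_T)-\bar U^*(T,\hat x_T)\big],$$
with equality for the optimal plan. The terms containing $\hat x$ are bounded in $L^1$. By the ergodic theorem, $J_{0,T}(\hat c)/T\to\lambda$ and $T^{-1}\int_0^Tv_t(\infty)\,dt\to\bar v$ in $L^1$.

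For the lower bound, take $\alpha''>\alpha$, $T=(\log z)/\alpha''$ and $c_t=z/(TD_t)$ on $[0,T]$. By (4.1), $\inf_{t\le T}c_t\to\infty$ in probability. Hence $J_{0,T}(c)/T\to\bar v$ in $L^1$, which gives the asymptotic lower bound $(\bar v-\lambda)/\alpha''$.

For the upper bound, take $0<\alpha'<\alpha$, $T=(\log z)/\alpha'$ and the optimal plan. It suffices to bound $\mathbb E\bar U^*(T,x_T)$ uniformly in $z$. By concavity,
$$\bar U^*(T,x_T)\le\bar U^*\big(T,(1-\gamma_T)x_T\big)+\gamma_T\bar U^*(T,x_T).$$
The first term is bounded in $L^1$, because it is evaluated along a plan from $(0,0)$. Since $\gamma_u=\gamma_T\gamma^T_u$ for $u\ge T$, (3.7) bounds the mean of the second term by a constant times $\int_T^\infty\mathbb E\gamma_u\,du$. By (3.4),
$$\mathbb E\gamma_u\le\mathbb P(B_{0,u}<e^{\alpha'u})+2\sqrt{ze^{-\alpha'u}} .$$
By (4.2) and the choice of $T$, the integral is bounded in $z$. Finally let $\alpha'$ and $\alpha''$ tend to $\alpha$. ∎

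### 4.2 Power utilities

We now take shifted power pensioners as in [HKM22, Section 4]: $v_t(c)=Z_tc^{1-\theta}$ with $0<\theta<1$. The process $Z$ is progressive and lies between two positive constants. Assume that $\mathcal R$ is constant and that
$$\log D_t=\alpha t+\sigma\cdot W_t,\qquad\sigma\ne0 .$$
Write $\sigma=\sigma^{\mathcal R}+\sigma^\perp$ for the decomposition along $\mathcal R$ and $\mathcal R^\perp$.

**Theorem 4.3.** Under these assumptions, a consistent utility on $[0,\infty)$, of any functional form, exists if and only if
$$\alpha>\alpha_c:=\frac{1-\theta}{2\theta}\,|\sigma^{\mathcal R}|^2+\frac{1-\theta}2\,|\sigma^\perp|^2 .$$
In that case (F) and (A) hold.

For $G_t=e^{gt}$ and constant $r$ and $\eta\neq0$, the condition reads $g>r+|\eta|^2/(2\theta)$.

*Proof.* Put $b=(1-\theta)/\theta$. Assumption (F) is clear.

*Sufficiency.* Take $\nu=-(1-\theta)\sigma^\perp$, so that $|\nu|^2+b|\sigma+\nu|^2=2\alpha_c$. The process $\log(GY^\nu)$ is a Brownian motion with drift $\alpha-|\nu|^2/2$ and volatility $\sigma+\nu$. For small $\mu$, the variable $-\log q_t$ is therefore stochastically dominated by an exponential variable of rate
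$$\frac{2\alpha-|\nu|^2-2\mu}{|\sigma+\nu|^2}.$$
This rate exceeds $pb$ if $\mu$ is small and $p$ is close to $1$. Since $\tilde v_t(y)\le\text{const}\cdot y^{-b}$, condition (2.4) holds. Since $\alpha>\mu$, condition (2.3) holds with an exponentially decreasing $\Phi$.

*Necessity.* Suppose that $\alpha\le\alpha_c$ and that $U$ is consistent. As $\alpha-2\alpha_c<0$, we can choose $K$ such that
$$\mathbb P\Big(\|\dot a\|_\infty\int_0^\infty e^{(\alpha-2\alpha_c)u+\sigma\cdot W_u}\,du<K\Big)\ge\frac12 .$$
Let $\tau=\inf\{t:B_{0,t}\ge K\}$. Let $m_T$ be the essential supremum of $\mathbb E_0J_{0,\tau\wedge T}(\check c)$ over surplus-free plans from $(0,1)$. It is finite, because $v(\check c)\le\tilde v(D)+D\check c$.

Let $(x,c)$ be optimal from $(0,1)$. By (1.2), $c1_{[0,\tau]}$ is the pension of a surplus-free plan from $(0,K+1)$. Apply (2.1) to the surplus-free plans from $(0,2K+2)$. By homogeneity,
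$$(2^{1-\theta}-1)(K+1)^{1-\theta}\,m_T\le U(0,2K+3)-U(0,1).$$
So $m_T$ is a.s. bounded in $T$.

On the other hand, $\check c_t=\mathcal E(-b\sigma^{\mathcal R}\cdot W)_t/(TD_t)$ on $[0,T]$ is financed without surplus from $(0,1)$, by $D_t\check x_t=(1-t/T)\,\mathcal E(-b\sigma^{\mathcal R}\cdot W)_t$. A direct computation gives
$$\check c_t^{\,1-\theta}=T^{\theta-1}e^{(1-\theta)(\alpha_c-\alpha)t}\,\mathcal E(\chi\cdot W)_t,\qquad\chi=-b\sigma^{\mathcal R}-(1-\theta)\sigma^\perp .$$
Since $\sigma\cdot\chi=-2\alpha_c$, Girsanov's theorem and the choice of $K$ give $\mathbb E_0[\mathcal E(\chi\cdot W)_t;\,\tau>t]\ge1/2$. Thus $m_T\ge\frac12(\inf Z)\,T^\theta\to\infty$, a contradiction. ∎

**Conclusion.** Under fairness and the stochastic Aaron condition, the pensioners' preferences determine a smallest consistent value of the buffer fund. The associated policy needs no horizon or discount rate, and it keeps distributing the surplus in the long run. The result complements [HKM22], whose case $A\equiv0$ is excluded by (A). We have not proved that $U^*$ is smooth or that it solves the consistency SPDE. Such regularity would be the next step towards feedback formulas and numerical work.

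## References

[Aar66] H. Aaron. The social insurance paradox. *Canadian Journal of Economics and Political Science* 32, 1966.

[BMZ26] Z. Bensaid, A. Matoussi, T. Zariphopoulou. Forward recursive aggregator systems and the forward Epstein–Zin recursive paradigm. arXiv:2609.17053.

[CW00] G. Chamberlain, C. Wilson. Optimal intertemporal consumption under uncertainty. *Review of Economic Dynamics* 3, 2000.

[DS99] F. Delbaen, W. Schachermayer. A compactness principle for bounded sequences of martingales with applications. *Progress in Probability* 45, 1999.

[EHM18] N. El Karoui, C. Hillairet, M. Mrad. Consistent utility of investment and consumption: a forward/backward SPDE viewpoint. *Stochastics* 90, 2018.

[Evs74] I. Evstigneev. Optimal stochastic programs and their stimulating prices. In *Mathematical Models in Economics*, North-Holland, 1974.

[FK97] H. Föllmer, D. Kramkov. Optional decompositions under constraints. *Probability Theory and Related Fields* 109, 1997.

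[Gal67] D. Gale. On optimal development in a multi-sector economy. *Review of Economic Studies* 34, 1967.

[HKM22] C. Hillairet, S. Kaakaï, M. Mrad. Time-consistent pension policy with minimum guarantee and sustainability constraint. arXiv:2207.01536.

[Kra96] D. Kramkov. Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets. *Probability Theory and Related Fields* 105, 1996.

[Loy62] R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

[LSZ24] G. Liang, Y. Sun, T. Zariphopoulou. Representation of forward performance criteria with random endowment via FBSDE and its application to forward optimized certainty equivalent. arXiv:2401.00103.

[LZ17] G. Liang, T. Zariphopoulou. Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE. *SIAM Journal on Financial Mathematics* 8, 2017.

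[MS20] O. Mostovyi, M. Sîrbu. Optimal investment and consumption with labor income in incomplete markets. *Annals of Applied Probability* 30, 2020.

[MST20] Q. Ma, J. Stachurski, A. A. Toda. The income fluctuation problem and the evolution of wealth. *Journal of Economic Theory* 187, 2020.

[MZ09] M. Musiela, T. Zariphopoulou. Portfolio choice under dynamic investment performance criteria. *Quantitative Finance* 9, 2009.

[NS07] K. Nishimura, J. Stachurski. Stochastic optimal policies when the discount rate vanishes. *Journal of Economic Dynamics and Control* 31, 2007.

[Rad73] R. Radner. Optimal stationary consumption with stochastic production and resources. *Journal of Economic Theory* 6, 1973.

[Sch76] J. Schechtman. An income fluctuation problem. *Journal of Economic Theory* 12, 1976.

[Žit09] G. Žitković. A dual characterization of self-generation and exponential forward performances. *Annals of Applied Probability* 19, 2009.
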